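\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\agr}{\operatorname{agr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Des}{\mathsf{Des}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}

\title{Quantum List Recovery near the Singleton Bound:\\
The Exact Radius for Large List Sizes $\ell^b-1$}
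\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a quantum rate $R\in(0,1)$ and an input list size $\ell\ge2$, and put
$R_1=(1+R)/2$. Jeronimo and Ma showed that quantum list recovery of folded
quantum Reed--Solomon (FQRS) codes and random CSS codes at radius
$(1-R)/2-\gamma$ has output list size $\ell^{\Theta(R_1/\gamma)}$.

We find the exact optimal radius for output list size $L$ when $L+1=\ell^b$
and $b$ is a rational number that is large in terms of $R$ and $\ell$:
\[
  \rho^\star=\Bigl(1-\frac{\ell}{L+1}\Bigr)\Bigl(1-\frac{b}{b-1}R_1\Bigr).
\]
Every smaller radius is achieved by FQRS codes with large folding and, with
high probability, by random CSS codes over large fields. No sufficiently long
stabilizer code achieves a larger one. For $\ell=2$, the formula holds with
$b=\lceil\log_2(L+1)\rceil$ for a set of $L$ of density one. For all small
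$\gamma$, both families (again with large folding or field size) have list
size at most $(1+e^{-\Omega(1/\gamma)})\,\ell^{1+R_1/\gamma}$, even in the
average-radius sense. Every long stabilizer code needs $\ell^{1+R_1/\gamma}$
when $R_1/\gamma$ is an integer. The proof also establishes a conjecture of
Chen and Zhang on classical folded Reed--Solomon codes at each rate above
$1/2$, for large $b$.

Achievability comes from applying the entropic Brascamp--Lieb inequality to
the sum of two candidates, and then rounding the resulting near-equality to an
exact certificate.
\end{abstract}

\section{Introduction}

A quantum code of rate $R$ corrects at most a $(1-R)/2$ fraction of erasures,
and exact correction of errors stops at half of that. Bergamaschi, Golowich,
and Gunn~\cite{BGG24} approached the full radius $(1-R)/2$ with approximate
codes. Their constructions use \emph{quantum list recovery} (QLR). Here the
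decoder knows the syndrome and $\ell$ candidate Pauli operators for each
register. It must list the logically distinct errors that have this syndrome
and match a candidate on all but a $\rho$ fraction of the registers. We study
the tradeoff between $\rho$ and the length $L$ of this list. Throughout,
$R_1:=(1+R)/2$, and $R_{\rm c}$ denotes the rate of a classical code.

\smallskip\noindent\textbf{List decoding.}
For $\ell=1$ the tradeoff is known. Classical codes obey the generalized
Singleton bound $\rho\le\frac{L}{L+1}(1-R_{\rm c})$~\cite{ST20}, and Chen and
Zhang~\cite{CZ25} showed that folded Reed--Solomon codes approach it. Jeronimo
and Ma~\cite{JM26} obtained the exact quantum radius $\frac{L}{L+1}(1-R_1)$ for
balanced FQRS and random CSS codes.

\smallskip\noindent\textbf{List recovery.}
For $\ell\ge2$, linear codes at gap $\eps$ from capacity need lists of size
$\ell^{\Omega(R_{\rm c}/\eps)}$~\cite{CZ25,LMS25,LS25}. Nonlinear codes avoid
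this barrier~\cite{BCPZ26,BCC26,Jer26}, but stabilizer codes are additive.
Brakensiek, Chen, Dhar, and Zhang~\cite{BCDZ26} proved the upper bound
$(\ell/(R_{\rm c}+\eps))^{O(1+R_{\rm c}/\eps)}$ for folded Reed--Solomon and
random linear codes, using a discrete Brascamp--Lieb inequality. Building on
this, \cite{JM26} showed that at radius $(1-R)/2-\gamma$ the optimal list size
of both quantum families satisfies
\begin{equation}\label{eq:jm}
  \ell^{\lfloor R_1/\gamma\rfloor}\le L^\star\le
  \Bigl(\frac{\ell}{R_1+\gamma/2}\Bigr)^{3+2R_1/\gamma},
\end{equation}
with a ceiling in place of the floor for FQRS codes. Explicit quantum LDPC
constructions are studied in~\cite{JMS26,GJS26}.

For $L+1=\ell^b$ with $b$ an integer, Chen and Zhang~\cite{CZ25} showed that
folded Reed--Solomon codes cannot exceed the radius
$(1-\frac{\ell}{L+1})(1-\frac{b}{b-1}R_{\rm c})$. They conjectured that these
codes approach it; see also~\cite[Conjecture~1.3]{BCDZ26}. The cases previously
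proved are $(\ell,L)=(2,3)$~\cite{CZ25} and radius
zero~\cite{CCSZ26,BCDZ26}.

\subsection{Quantum list recovery: Two questions}

\begin{enumerate}
\item \textbf{The exact tradeoff:} \emph{Is there an exact radius for QLR, as
there is for list decoding?} Even with no slack, the entropy computation
of~\cite{BCDZ26} gives only $(\ell/(R_1+\gamma))^{1+R_1/\gamma}$. This exceeds
the lower bound in~\eqref{eq:jm} by a factor exponential in $1/\gamma$.
Moreover, knowing $L^\star$ up to a constant factor locates the radius only to
within $O(1/\log^2L)$, whereas the conjectured radius has a term of order
$1/L$.

\item \textbf{Other stabilizer codes:} \emph{Can a degenerate or non-CSS code
do better?} A classical bad list may collapse modulo the stabilizer. The QLR
lower bounds of~\cite{JM26} rule this out by polynomial degrees or by the
randomness of the code, so they are specific to the two families.
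\end{enumerate}

\subsection{Our contributions}

\subsubsection*{1. The exact radius (to Questions 1 and 2)}

Fix $\eta\in(0,1)$. For an integer $L$ and a number $b>1$, call $(L,b)$
\emph{admissible} if
\begin{enumerate}[label=(\roman*),noitemsep]
\item $L+1=\ell^b$ and $b$ is rational (for instance an integer), or
\item $\ell=2$, $b$ is an integer, and $(1+\eta)2^{b-1}\le L+1\le2^b$.
\end{enumerate}
For such a pair, write
\[
  \rho^\star(\tau):=\Bigl(1-\frac{\ell}{L+1}\Bigr)\Bigl(1-\frac{b}{b-1}\tau\Bigr).
\]

\begin{theorem}[Exact QLR radius]\label{thm:radius}
Fix $R,\eta\in(0,1)$ and $\ell\ge2$. There is $b_0$ such that the following
holds for every admissible $(L,b)$ with $b\ge b_0$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Let $0\le\rho<\rho^\star(R_1)$. There are $s_0,q_0$, independent of $n$,
such that balanced rate-$R$ FQRS codes with folding $s\ge s_0$ are
$(\rho,\ell,L)$-QLR, and balanced rate-$R$ random CSS codes over $\F_q$ with
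$q\ge q_0$ are $(\rho,\ell,L)$-QLR with probability $1-o_n(1)$.
\item Let $\rho>\rho^\star(R_1)$. No sufficiently long stabilizer code of rate
at least $R$, of any prime-power local dimension, is $(\rho,\ell,L)$-QLR.
\end{enumerate}
\end{theorem}

Since $\eta$ is arbitrary, for $\ell=2$ this determines the radius for a set of
$L$ of density one. The same argument proves the Chen--Zhang conjecture at each
rate above $1/2$ for large $b$ (Corollary~\ref{cor:cz}).

\subsubsection*{2. The leading constant (to Questions 1 and 2)}

\begin{theorem}[QLR list size]\label{thm:size}
Fix $R\in(0,1)$ and $\ell\ge2$. There are $c,\gamma_0>0$ such that the
following holds for $0<\gamma<\gamma_0$ and $\rho=(1-R)/2-\gamma$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Balanced rate-$R$ FQRS codes with large enough folding, and with
probability $1-o_n(1)$ balanced rate-$R$ random CSS codes over large enough
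fields, are average-radius $(\rho,\ell,L)$-QLR with
\[
  L=\bigl\lfloor(1+e^{-c/\gamma})\,\ell^{1+R_1/\gamma}\bigr\rfloor .
\]
\item If a sufficiently long stabilizer code of rate at least $R$ is
$(\rho,\ell,L)$-QLR, then
\[
  L\ge\ell^{1+\lfloor R_1/\gamma\rfloor}
  \qquad\text{and}\qquad
  L\ge(1-o_\ell(1))\,\ell^{1+R_1/\gamma},
\]
where $o_\ell(1)$ depends only on $\ell$ and tends to $0$ as $\ell\to\infty$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:results} compares these results with~\cite{JM26}. We do not
optimize $b_0$ or $\gamma_0$. We also do not determine the exact radius for
small $b$, for inadmissible list sizes, or in the average-radius sense.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
& \cite{JM26} & This work\\
\midrule
Upper bound on $L^\star$ & $(\ell/(R_1+\gamma/2))^{3+2R_1/\gamma}$
  & $(1+e^{-c/\gamma})\,\ell^{1+R_1/\gamma}$\\
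Lower bound, $R_1/\gamma$ an integer & $\ell^{R_1/\gamma}$ & $\ell^{1+R_1/\gamma}$\\
Exact radius & $\ell=1$ & $\ell\ge2$, admissible $(L,b)$, $b\ge b_0$\\
QLR converse applies to & FQRS, random CSS & all stabilizer codes\\
\bottomrule
\end{tabular}
\caption{Bounds for fixed $R,\ell$ and small $\gamma$, with sufficiently large
length and folding or field size.}
\label{tab:results}
\end{table}

\subsection{Technical overview}

\begin{enumerate}
\item \textbf{Adding two candidates.}
The entropy method loses on registers where only part of the list agrees with
the input, because it must allow the other candidates to show distinct symbols.
Suppose one large sublist is constant on a register and another is injective
there. Then all their pairwise sums are distinct. However, two agreement sets
overlap in at least a $2R_1-1=R$ fraction of the registers, and there a sum
takes only $\binom{\ell+1}{2}<\ell^2$ values. For nearly extremal sublists this
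contradicts the Brascamp--Lieb inequality, and the loss becomes exponentially
small. The same count of sums underlies bounds for recovering two vectors from
their sum~\cite{Lin69}.

\item \textbf{Rounding the slopes.}
The remaining error is still much larger than $1/L$. The entropy inequality
has a proof by a flag of subspaces with real weights, which we call slopes.
When $L+1=\ell^b$, near-equality forces each slope to be exponentially close to
a finite set that depends only on $\ell$. Rounding the slopes gives an
inequality with no error term.

\item \textbf{Random supports.}
The converse uses the grid-and-patching construction of~\cite{CZ25}, with the
registers partitioned at random. The cleaning lemma then supplies logically
independent grid directions in any stabilizer code.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prelim} contains the preliminaries.
Sections~\ref{sec:sum} and~\ref{sec:round} prove achievability from a design
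property, and Section~\ref{sec:converse} proves the converse.
Sections~\ref{sec:fqrs} and~\ref{sec:random} verify the design property for the
two families. Section~\ref{sec:match} assembles the main theorems.

\section{Preliminaries}\label{sec:prelim}

Entropies use natural logarithms, and $h$ is the binary entropy function. The
symbols $\E_i$ and $\Pr_i$ refer to a uniform $i\in[n]$. We use Pinsker's
inequality and the following consequence of Fano's inequality: two
distributions on $N$ points at total variation distance at most $t\le1/2$ have
entropies within $h(t)+t\ln N$.

\subsection{Stabilizer codes and list recovery}

Given lists $S_1,\dots,S_n\subseteq\Sigma$ of size at most $\ell$, a word
$y\in\Sigma^n$ \emph{agrees at $i$} if $y_i\in S_i$. Its agreement is
$\agr(y):=\Pr_i[y_i\in S_i]$. A classical code is $(\rho,\ell,L)$-list
recoverable if, for all such lists, no $L+1$ distinct codewords all have
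agreement at least $1-\rho$. The average-radius notion forbids mean agreement at
least $1-\rho$.

The Pauli labels of a register of dimension $p^m$ form the symplectic space
$\Sigma=\F_p^{2m}$. A stabilizer code of length $n$ and rate $R$ is described by
an isotropic subspace $\cS\le\Sigma^n$ of dimension $(1-R)mn$, with normalizer
$\cN=\cS^\perp$. Following~\cite{BGG24,JM26}, it is $(\rho,\ell,L)$-QLR if the
condition above holds for all families of $L+1$ labels that lie in one coset of
$\cN$ and in distinct cosets of $\cS$. Average-radius QLR is defined likewise.
Translating the labels and the lists shows that list recoverability of the
classical code $\cN$ implies QLR with the same parameters, in either sense.

\subsection{Balanced FQRS and random CSS codes}

A balanced CSS code of rate $R$ is given by $\F_q$-linear codes $C_1,C_2$ of
rate $R_1$ with $C_2^\perp\subseteq C_1$. Its normalizer is
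$\cN=C_1\oplus C_2$. We use the two families of~\cite{BGG24,JM26}.

For the FQRS code with folding $s$, let $q>sn$, evaluate polynomials at $sn$
consecutive powers of a generator of $\F_q^\times$, and group the values into
$n$ consecutive blocks. The codes $C_1$ and $C_2^\perp$ come from the degrees
below $R_1sn$ and $(1-R_1)sn$. By Reed--Solomon duality, $C_2$ is $C_1$ with its
scalar coordinates multiplied by nonzero constants.

In the random ensemble, $C_2^\perp\subseteq C_1\subseteq\F_q^n$ is a uniformly
random nested pair of the required dimensions. We only use that each of
$C_1,C_2$ is a uniformly random subspace of dimension $R_1n$.

\subsection{Designs, lists, and slopes}

Let $\cC\subseteq\Sigma^n$ be $\F_q$-linear, where $\Sigma$ is an
$\F_q$-space. For $A\subseteq\cC$, put
\[
  K_i(A):=\spn\{y-y':y,y'\in A,\ y_i=y_i'\}.
\]
The following weakening of the subspace-design property is also satisfied by
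scalar random codes.

\begin{definition}[Design property]
For integers $D,M$, the code $\cC$ satisfies $\Des(\tau,D,M)$ if, for every
$A\subseteq\cC$ with $|A|\le M$ and $\dim\spn A\le D$, and every $W\le\spn A$,
\[
  \E_i\dim(W\cap K_i(A))\le\tau\dim W .
\]
Fix such a code, input lists of size at most $\ell$, and $\eps>\ell/D$. An
\emph{$\eps$-list} is a nonempty set of at most $M$ codewords, each of
agreement at least $\tau+\eps$.
\end{definition}

\begin{lemma}[Dimension bound; cf.~\cite{GW13}]\label{lem:dim}
An $\eps$-list spans a space of dimension at most $\ell/\eps$.
\end{lemma}

\begin{proof}
Otherwise it contains a linearly independent set $B$ of size
$m=\lfloor\ell/\eps\rfloor+1\le D$. If $m_i$ members of $B$ agree at $i$, then
$\dim K_i(B)\ge m_i-\ell$. Hence $(\tau+\eps)m-\ell\le\tau m$, a contradiction.
\end{proof}

\paragraph{Notation for a list.}
Given an $\eps$-list $A$, put $N:=|A|$, $V:=\spn A$, and $K_i:=K_i(A)$, and let
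$\pi_i:V\to V/K_i$ be the quotient map. For $y,y'\in A$ we have
$\pi_iy=\pi_iy'$ exactly when $y_i=y_i'$. We may therefore replace $S_i$ by
$\{\pi_iy:y\in A,\ y_i\in S_i\}$, so that $y\in A$ agrees at $i$ exactly when
$\pi_iy\in S_i$. Let $\alpha_i$ be the fraction of $A$ that agrees at $i$, and
put $\beta_i:=1-\alpha_i$. By Lemma~\ref{lem:dim} and the design property,
\begin{equation}\label{eq:design}
  \delta(W):=\E_i\dim\pi_i(W)-(1-\tau)\dim W\ge0\qquad\text{for all }W\le V.
\end{equation}

We need the entropic Brascamp--Lieb inequality of~\cite{CDKSY13,BCDZ26} in a
form that displays its slack. The flag below is the usual Harder--Narasimhan
construction, or principal partition~\cite{Fuj80}.

\begin{lemma}[Slopes]\label{lem:slopes}
Let $Y$ be a random element of $V$, and put $f(U):=H(Y\bmod U)$. There are a
flag $0=W_0<\dots<W_m=V$ and slopes
$\lambda_1\ge\dots\ge\lambda_m\ge\lambda_{m+1}:=0$ such that, for all $K\le V$
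and $j\in[m]$,
\begin{equation}\label{eq:level}
  \lambda_j\dim\frac{K+W_j}{K+W_{j-1}}\le f(K+W_{j-1})-f(K+W_j),
\end{equation}
with equality for $K=0$. Let $w(K)$ be the sum over $j$ of the left sides. Then
$w(K_i)\le H(\pi_iY)$, and
\begin{equation}\label{eq:bl}
  \E_i\,w(K_i)=(1-\tau)H(Y)+\sum_j(\lambda_j-\lambda_{j+1})\,\delta(W_j).
\end{equation}
In particular, $\E_iH(\pi_iY)\ge(1-\tau)H(Y)$.
\end{lemma}

\begin{proof}
Given $W_{j-1}\ne V$, choose $W_j>W_{j-1}$ to maximize
$\lambda_j:=(f(W_{j-1})-f(W_j))/\dim(W_j/W_{j-1})$. Since $W_{j+1}$ was also a
candidate, $\lambda_{j+1}\le\lambda_j$. Submodularity of entropy gives
$f(U\cap U')+f(U+U')\le f(U)+f(U')$. With $X:=W_j\cap(K+W_{j-1})$, we get
\[
  f(K+W_{j-1})-f(K+W_j)\ge f(X)-f(W_j)\ge\lambda_j\dim(W_j/X).
\]
The last step uses $f(W_{j-1})-f(X)\le\lambda_j\dim(X/W_{j-1})$. This
is~\eqref{eq:level}, and summing it gives $w(K)\le f(K)$. Summation by parts
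gives $w(K_i)=\sum_j(\lambda_j-\lambda_{j+1})\dim\pi_i(W_j)$ and
$H(Y)=\sum_j(\lambda_j-\lambda_{j+1})\dim W_j$, which prove~\eqref{eq:bl}.
\end{proof}

\section{A sumset argument for the leading constant}\label{sec:sum}

In this section and the next, $R,\ell,\eta$ are fixed, $\tau\in[R_1,1)$, and
$\eps$ is sufficiently small. All implied constants depend only on
$R,\ell,\eta$. A quantity is \emph{negligible} if it is $O(e^{-c/\eps})$ for
such a constant $c>0$, and $x\approx y$ means that $x-y$ is negligible.
Negligibility is preserved by fixed positive powers and by factors polynomial in
$1/\eps$, such as $\dim V$. Put
\[
  N_\eps:=\ell^{1+\tau/\eps},\qquad \sigma:=R/10 .
\]

Fix an $\eps$-list $A$. We first pass to sublists whose members have nearly the
same agreement set.

\begin{lemma}[Flattening]\label{lem:flat}
Every nonempty $B\subseteq A$ has a subset $B'$ with $|B'|\ge\eps^{O(1)}|B|$
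such that the fractions $a_i$ of $B'$ that agree at $i$ satisfy
$\E_ih(a_i)\le R/40$.
\end{lemma}

\begin{proof}
Choose constants $\theta\in(0,1/8]$ with $h(4\theta)\le R/40$ and $T>0$ with
$(\theta/\ell)^{1/T}\ge1-\theta$. Let the nonempty set $B'\subseteq B$ maximize
$|B'|/(1+\dim B')^T$, where $\dim$ denotes affine dimension. Then
$|B'|\ge|B|/(1+\ell/\eps)^T$. If $|B'|=1$, every $h(a_i)$ is zero. Otherwise let
$W$ be the span of the differences of $B'$, and put $d:=\dim W\ge1$.

If $a_i\ge\theta$, some fiber $F$ of $\pi_i$ on $B'$ has
$|F|\ge\theta|B'|/\ell$. By maximality, $1+\dim F\ge(1-\theta)(1+d)$, and so
$\dim(W\cap K_i)\ge(1-2\theta)d$. Now~\eqref{eq:design} gives
$\Pr_i[a_i\ge\theta]\le\tau+2\theta$. Since $\E_ia_i\ge\tau$,
\[
  \E_i\bigl[(1-a_i)\one_{a_i\ge\theta}\bigr]\le(\tau+2\theta)-(\tau-\theta)=3\theta .
\]
Thus $\E_i\min\{a_i,1-a_i\}\le4\theta$, and concavity of $h$ finishes the proof.
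\end{proof}

\begin{lemma}[Two large sublists have a repeated sum]\label{lem:sum}
If $B_1,B_2\subseteq A$ both have at least $e^{-\sigma/\eps}N_\eps$ members,
then $|B_1+B_2|<|B_1||B_2|$.
\end{lemma}

\begin{proof}
Suppose that all sums are distinct. For $t=1,2$, let $B_t'$ and $a_{t,i}$ be
given by Lemma~\ref{lem:flat}, and put $H_t:=\ln|B_t'|$. As $\eps\to0$,
\begin{equation}\label{eq:large}
  \eps H_t\ge(\tau+\eps)\ln\ell-R/10-o(1).
\end{equation}
In particular $H_t\ge\ln\ell$. Let $Y_1,Y_2$ be independent and uniform on
$B_1',B_2'$. Their sum $Y$ has entropy $H_1+H_2$.

Reveal whether $Y_1$ and $Y_2$ agree at $i$. Then $\pi_iY_t$ has at most $\ell$
possible values if $Y_t$ agrees, and at most $e^{H_t}$ otherwise. If both agree,
$\pi_iY$ lies in $S_i+S_i$, which has at most
$\binom{\ell+1}{2}\le\frac34\ell^2$ elements. Therefore
\[
  H(\pi_iY)\le\sum_{t=1}^2\bigl(h(a_{t,i})+a_{t,i}\ln\ell+(1-a_{t,i})H_t\bigr)
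  -a_{1,i}a_{2,i}\ln\tfrac43 .
\]
We have $\E_ia_{t,i}\ge\tau+\eps$ and
$\E_i[a_{1,i}a_{2,i}]\ge\E_i[a_{1,i}+a_{2,i}-1]\ge2\tau-1\ge R$. Averaging over
$i$ and applying Lemma~\ref{lem:slopes} gives
\[
  \eps(H_1+H_2)\le2(\tau+\eps)\ln\ell+R/20-R\ln\tfrac43 .
\]
Together with~\eqref{eq:large}, this gives $\ln\frac43\le\frac14+o(1)$. But
$\ln\frac43>0.28$.
\end{proof}

From now on, $Y$ is uniform on $A$. Put
\[
  \xi:=e^{-\sigma/\eps}N_\eps/N,\qquad \nu:=\sqrt{\ell\xi},\qquad
  \Lambda:=\tfrac12\ln(1/\xi).
\]
Call $i$ \emph{heavy} if some fiber of $\pi_i$ on $A$ has at least $\xi N$
members, and \emph{light} otherwise. Let $\cH$ be the set of heavy coordinates.
A light coordinate has $\alpha_i\le\ell\xi=\nu^2$.

\begin{proposition}[Entropy of one coordinate]\label{prop:entropy}
Suppose $\xi\le1$. For every $i$,
\begin{equation}\label{eq:coord}
  H(\pi_iY)\le\ln\ell+\beta_i\ln(N/\ell)-\Lambda\beta_i\one_{i\in\cH}+\nu .
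\end{equation}
Consequently, if the mean agreement of $A$ is $\tau+\bar\eps$, then
\begin{equation}\label{eq:master}
  \bar\eps\ln(N/\ell)+\Lambda\,\E_i[\beta_i\one_{i\in\cH}]\le\tau\ln\ell+\nu .
\end{equation}
\end{proposition}

\begin{proof}
We have $H(\pi_iY)=\ln N-\frac1N\sum_F|F|\ln|F|$, where $F$ runs over the fibers
of $\pi_i$ on $A$. By convexity, the at most $\ell$ agreeing fibers contribute at
least $\alpha_i\ln(\alpha_iN/\ell)$ to the subtracted term. Hence
\[
  H(\pi_iY)\le\ln\ell+\beta_i\ln(N/\ell)+\alpha_i\ln(1/\alpha_i)-Z_i,
\]
where $Z_i\ge0$ is the contribution of the other fibers. If $i$ is light, then
$\alpha_i\ln(1/\alpha_i)\le\sqrt{\alpha_i}\le\nu$.

If $i$ is heavy, let $B_1$ be a largest fiber, and let $B_2$ contain one point
from each fiber. Applying $\pi_i$ to $y_1+y_2$ determines $y_2\in B_2$, and
hence $y_1\in B_1$. By Lemma~\ref{lem:sum}, there are fewer than $\xi N$ fibers.
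Convexity now gives $Z_i\ge\beta_i\ln(\beta_i/\xi)$. Also
$\alpha_i\ln(1/\alpha_i)\le\beta_i$, and the maximum of
$(1+\Lambda)\beta-\beta\ln(\beta/\xi)$ over $\beta\ge0$ is
$\xi e^\Lambda\le\nu$. This proves~\eqref{eq:coord}. Averaging and applying
Lemma~\ref{lem:slopes} gives~\eqref{eq:master}.
\end{proof}

\begin{theorem}[List size from the design property]\label{thm:coresize}
There is a constant $c>0$ such that the following holds for all small $\eps$
and all $\tau\in[R_1,1)$. A code satisfying $\Des(\tau,D,M)$ with
$D\ge2\ell/\eps$ and $M\ge3N_\eps$ is average-radius
$(1-\tau-\eps,\ell,\lfloor(1+e^{-c/\eps})N_\eps\rfloor)$-list recoverable.
\end{theorem}

\begin{proof}
Let $B$ be a set of codewords of mean agreement at least $\tau+\eps$, with
$N_\eps\le|B|\le M$. It suffices to show that $\ln(|B|/N_\eps)$ is negligible.

Put $\theta:=\sigma/(2\ln\ell)<1/2$ and $\eps_0:=(1-\theta)\eps$. This choice
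gives $e^{-\sigma/\eps_0}N_{\eps_0}\le e^{-\sigma/(2\eps)}N_\eps$. The members of
$B$ of agreement at least $\tau+\eps_0$ form an $\eps_0$-list $A$. Write
$|B|=(1+x)|A|$. The mean agreement $\tau+\bar\eps$ of $A$ satisfies
\[
  \bar\eps\ge(1+x)\eps-x\eps_0=(1+\theta x)\eps ,
\]
so $x\le1/(\theta\eps)$. Hence the quantities $\xi$ and $\nu$ of the
$\eps_0$-list $A$ are negligible. By~\eqref{eq:master},
$\ln(|A|/\ell)\le(\tau\ln\ell+\nu)/((1+\theta x)\eps)$, and therefore
\[
  \ln\frac{|B|}{N_\eps}\le
  \ln(1+x)-\frac{\tau\ln\ell}{\eps}\cdot\frac{\theta x}{1+\theta x}+\frac\nu\eps .
\]
The first term is $O(\ln(1/\eps))\min\{x,1\}$, and the subtracted term is
$\Omega(1/\eps)\min\{x,1\}$. The right side is thus at most $\nu/\eps$.
\end{proof}

\section{Exact certificates for achievability}\label{sec:round}

Let $(L,b)$ be admissible with $b$ large, and put $\eps:=\tau/(b-1)$. Then
$N_\eps=\ell^b$ and $\tau+\eps=b\eps$. Let $A$ be an $\eps$-list of size $N=L+1$.
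The quantities $\xi$, $\nu$, and $1/N$ are negligible, while $\Lambda$ and
$\ln N$ are $\Theta(1/\eps)$.

\begin{definition}[Certificate]
Consider a coset $y_0+U$ in $V$ and numbers $x_1,\dots,x_n$. Put
$A':=A\cap(y_0+U)$, $N':=|A'|$, and $\ell_i:=|S_i\cap\pi_i(A')|$. Let
$\alpha_i'$ be the fraction of $A'$ that agrees at $i$. These data form a
\emph{certificate} if
\begin{enumerate}[label=(C\arabic*),noitemsep]
\item $N'/N\approx1$ and $\delta(U)\approx0$;
\item $\E_ix_i\le\tau+\eps$;
\item $\alpha_i'\le\ell_i/N'+(1-\ell/N')\,x_i$ for every $i$.
\end{enumerate}
\end{definition}

Conditions (C2) and (C3) allow no error. The error in (C1) is harmless, because
any candidate outside the coset occupies an entry of many input lists.

\begin{lemma}[Certificate to radius]\label{lem:cert}
If $A$ has a certificate, then some member of $A$ has agreement at most
$\tau+\eps+\frac\ell N(1-\tau-\eps)=1-\rho^\star(\tau)$.
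\end{lemma}

\begin{proof}
By (C2) and (C3), the mean agreement of $A'$ is at most
\[
  \tau+\eps+\frac{\E_i\ell_i-\ell(\tau+\eps)}{N'} .
\]
If $A'=A$, we are done. Otherwise take $z\in A\setminus A'$ and put
$U^+:=U+\spn\{z-y_0\}$. Whenever $\pi_iz\in\pi_i(A')$, we have
$\pi_i(U^+)=\pi_i(U)$. Hence
\[
  0\le\delta(U^+)\le\delta(U)+\tau-\Pr_i[\pi_iz\in\pi_i(A')].
\]
Since $\agr(z)\ge\tau+\eps$, it follows that $\pi_iz\in S_i\setminus\pi_i(A')$
for at least an $\eps-\delta(U)$ fraction of the coordinates. Thus
$\E_i\ell_i\le\ell-\eps+\delta(U)$. By (C1),
$\frac N{N'}(\E_i\ell_i-\ell(\tau+\eps))\le\ell(1-\tau-\eps)-\eps/2$, which
proves the claim.
\end{proof}

\subsection{Powers of $\ell$: Rounding the slopes}

\begin{proposition}\label{prop:round}
If $N=\ell^b$ with $b$ rational and large, then $A$ has a certificate.
\end{proposition}

\begin{proof}
Let $\mathcal P$ be the set of entropies of functions of a uniform element of
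$[\ell]$, and put
\[
  \mathcal F:=\{(u-u')/r:\ u,u'\in\mathcal P,\ u\ge u',\ r\in[\ell-1]\}.
\]
This finite subset of $[0,\ln\ell]$ contains $\mathcal P$. Let $\mathcal M$ be
the set of its nonnegative integer combinations. A bounded interval contains
finitely many elements of $\mathcal M$. Choose $c_0\in(0,1]$, depending only on
$\ell$, such that distinct elements of $\mathcal M\cap[0,1+\ln\ell]$ differ by
at least $c_0$.

\smallskip\noindent\textit{Step 1: near-equality.}
Apply Lemma~\ref{lem:slopes} to $Y$, and put
\[
  \Delta_i:=\ln\ell+\beta_i\ln(N/\ell)+\nu-w(K_i).
\]
By~\eqref{eq:coord} and $\Lambda\ge1$, we have
$\Delta_i\ge\beta_i\one_{i\in\cH}\ge0$. Since $\E_i\beta_i\le1-\tau-\eps$ and
$\eps\ln(N/\ell)=\tau\ln\ell$, equation~\eqref{eq:bl} gives
\begin{equation}\label{eq:defect}
  \E_i\Delta_i+\sum_j(\lambda_j-\lambda_{j+1})\,\delta(W_j)\le\nu .
\end{equation}
Call $i$ \emph{regular} if $\Delta_i\le\sqrt\nu$. All but a $\sqrt\nu$ fraction
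of the coordinates are regular. Let $G$ be the set of regular heavy coordinates.
We have $\alpha_i\approx1$ on $G$ and $\alpha_i\approx0$ on light coordinates,
and~\eqref{eq:master} gives $\bar\eps\approx\eps$. Hence
$\Pr_i[i\in G]\approx\tau+\eps=b\eps$.

Let $U_1<\dots<U_t$ be those $W_j$ with $\lambda_j-\lambda_{j+1}>\nu^{1/4}$, and
let $\kappa_1>\dots>\kappa_t>\nu^{1/4}$ be the corresponding slopes $\lambda_j$.
Put $U_0:=0$, $d_k:=\dim(U_k/U_{k-1})$, and
$r_k(K):=\dim\frac{K+U_k}{K+U_{k-1}}$. By~\eqref{eq:defect},
$\delta(U_k)\le\nu^{3/4}$. The slopes between $U_{k-1}$ and $U_k$ lie in
$[\kappa_k,\kappa_k+\nu^{1/4}\dim V]$, and those above $U_t$ are at most
$\nu^{1/4}\dim V$. Thus, for every $K\le V$,
\begin{equation}\label{eq:coarse}
  w(K)\approx\sum_k\kappa_kr_k(K),\qquad
  \kappa_kr_k(K)\le f(K+U_{k-1})-f(K+U_k).
\end{equation}
Abbreviate $r_{ik}:=r_k(K_i)\le d_k$.

\smallskip\noindent\textit{Step 2: ranks of regular coordinates.}
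If $i$ is regular and light, then
\[
  \sum_k\kappa_k(d_k-r_{ik})\le w(0)-w(K_i)=\ln N-w(K_i)
  \le\sqrt\nu+\nu^2\ln N<\nu^{1/4}.
\]
So $r_{ik}=d_k$ for all $k$. These coordinates form a fraction
$\approx1-\tau-\eps$. Also $\E_ir_{ik}\approx(1-\tau)d_k$, because
$\delta(U_{k-1})$ and $\delta(U_k)$ are negligible. Subtracting gives
\begin{equation}\label{eq:ranks}
  \E_i[r_{ik}\one_{i\in G}]\approx\eps d_k .
\end{equation}

Now let $i\in G$. Let $\widehat K_i$ be spanned by $K_i$ and the differences of
the members of $A$ that agree at $i$. Then $\dim(\widehat K_i/K_i)\le\ell-1$.
Since $\beta_i\le\sqrt\nu$, we have
$f(\widehat K_i)\le h(\sqrt\nu)+\sqrt\nu\ln N<\nu^{1/4}$.
By~\eqref{eq:coarse}, every $r_k(\widehat K_i)$ is zero, so
$U_t\le\widehat K_i$. Hence $r_{ik}\le\ell-1$.

\smallskip\noindent\textit{Step 3: rounding.}
For $i\in G$, regularity and~\eqref{eq:coord} give
$w(K_i)\approx H(\pi_iY)\approx\ln\ell$. Conditioned on agreement at $i$, the
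symbol $\pi_iY$ therefore still has entropy $\approx\ln\ell$. By Pinsker's
inequality, $\pi_iY$ is at negligible total variation distance from the uniform
distribution on a set of $\ell$ symbols. Each $f(K_i+U_k)$ is the entropy of a
function of $\pi_iY$, so it is negligibly close to an element of $\mathcal P$.

For $K=K_i$, the left sides of the inequalities in~\eqref{eq:coarse} sum to
$\approx\ln\ell$, and the right sides sum to at most $f(K_i)\approx\ln\ell$.
Each of these inequalities is therefore tight up to a negligible error.
By~\eqref{eq:ranks}, every $k$ has some $i\in G$ with $1\le r_{ik}\le\ell-1$.
It follows that $\kappa_k\approx\kappa_k^*$ for some $\kappa_k^*\in\mathcal F$.
The $\kappa_k^*$ are nonincreasing, because $\mathcal F$ is $c_0$-separated.

For every $i$, put $w_i^*:=\sum_k\kappa_k^*r_{ik}\in\mathcal M$. Then
$w_i^*\approx w(K_i)$. For $i\in G$, separation gives $w_i^*=\ln\ell$ exactly.

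\smallskip\noindent\textit{Step 4: the total weight is exact.}
The additive group generated by $\mathcal F$ is finitely generated and
torsion-free. Fix an isomorphism $\psi$ from it to some $\mathbb Z^g$, depending
only on $\ell$. Write $b=u/v$ in lowest terms. Then $\ell=a^v$ and $N=a^u$ for
an integer $a$. Since $a$ divides $\ell$, we have $\ln a\in\mathcal P$, and so
$b\,\psi(\ln\ell)=\psi(\ln N)$.

For $i\in G$ we have $\sum_k\psi(\kappa_k^*)r_{ik}=\psi(\ln\ell)$. Sum this over
$G$, divide by $\eps n$, and use~\eqref{eq:ranks}. Coordinatewise,
\[
  \sum_k\psi(\kappa_k^*)\,d_k\approx b\,\psi(\ln\ell)=\psi(\ln N).
\]
Both ends are integer vectors, so they are equal. Hence
$\sum_k\kappa_k^*d_k=\ln N$.

\smallskip\noindent\textit{Step 5: the certificate.}
Let $U$ be the last $U_k$ with $\kappa_k^*>0$. All slopes above $U$ are
negligible, so $f(U)\approx0$. The most likely coset $y_0+U$ has probability at
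least $e^{-f(U)}$, and $\delta(U)\le\nu^{3/4}$. This proves (C1). Put
\[
  x_i:=\frac{\ln N-w_i^*}{\ln(N/\ell)} .
\]
Summation by parts, \eqref{eq:design}, and Step~4 give
$\E_iw_i^*\ge(1-\tau)\ln N$, which is (C2).

Both $w_i^*$ and $\ln N-w_i^*=\sum_k\kappa_k^*(d_k-r_{ik})$ lie in $\mathcal M$.
So $x_i\ge0$, and either $x_i\in\{0,1\}$ or $x_i$ is at distance at least
$c_0/\ln N$ from both $0$ and $1$. We check (C3) by cases.
\begin{itemize}[itemsep=2pt]
\item If $x_i=0$, then $\pi_i$ is injective on $U$, so $\alpha_i'=\ell_i/N'$.
\item If $0<x_i<1$ and $i$ is light, then $\alpha_i'$ is negligible, while
$x_i\ge c_0/\ln N$.
\item If $0<x_i<1$ and $i$ is heavy, then~\eqref{eq:coord} gives, up to a
negligible error,
\[
  (1-x_i)\ln(N/\ell)=w_i^*-\ln\ell\le\beta_i\bigl(\ln(N/\ell)-1\bigr).
\]
Thus $\alpha_i\le x_i-c_0/\ln^2N$ up to a negligible error. Since
$\alpha_i'\approx\alpha_i$, we get $\alpha_i'\le x_i-\ell/N'$.
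\item If $x_i=1$, then (C3) can fail only when $\ell_i<\ell$ and
$\alpha_i'>1-\ell/N'$. In that case $H(\pi_iY)\le\ln(\ell-1)$ up to a
negligible error. This contradicts $H(\pi_iY)\ge w(K_i)\approx w_i^*=\ln\ell$.
\item If $x_i>1$, then $(1-\ell/N')x_i\ge1$.\qedhere
\end{itemize}
\end{proof}

\subsection{Input lists of size two: A dimension count}

\begin{proposition}\label{prop:two}
If $\ell=2$, $b$ is a large integer, and $(1+\eta)2^{b-1}\le N\le2^b$, then $A$
has a certificate.
\end{proposition}

\begin{proof}
\textit{Step 1: the main coset.}
By~\eqref{eq:master},
\[
  (\bar\eps-\eps)\ln(N/2)+\Lambda\,\E_i[\beta_i\one_{i\in\cH}]\le\eps\ln2+\nu .
\]
So $\bar\eps-\eps$ and $\E_i[\beta_i\one_{i\in\cH}]$ are $O(\eps^2)$, and
$P:=\Pr_i[i\in\cH]\le\tau+\eps+O(\eps^2)$.

Call $y\in A$ \emph{typical} if it agrees on at most $\nu n$ light coordinates.
By Markov's inequality, all but a $\nu$ fraction of $A$ is typical. A typical
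point disagrees on at most $(P-\tau-\eps+\nu)n=O(\eps^2)n$ heavy coordinates. In
particular, $P-\tau\ge\eps-\nu$.

Let $y_0+U$ be the affine hull of the typical points, so that $N'/N\approx1$.
Put $d:=\dim U\le2/\eps$, and choose an affine basis of $d+1$ typical points. If
$e_i$ of them disagree at $i$, then $\dim\pi_i(U)\le1+e_i$. Moreover,
$\E_i[e_i\one_{i\in\cH}]\le(d+1)(P-\tau-\eps+\nu)=O(\eps)$.
By~\eqref{eq:design}, every $Z\le U$ satisfies
\begin{equation}\label{eq:heavy}
  (P-\tau)\dim Z\le\E_i[\dim\pi_i(Z)\,\one_{i\in\cH}].
\end{equation}
Taking $Z=U$ gives $(d+1)(\eps-\nu)\le2P-\tau\le(b+1)\eps+O(\eps^2)$. Since $b$
and $d$ are integers, $d\le b$.

\smallskip\noindent\textit{Step 2: counting points in flats.}
For $x>0$, let $Z_x\le U$ be the common kernel of the heavy $\pi_i$ with
$\beta_i\le x$. The other heavy coordinates form an $O(\eps^2/x)$ fraction of
$[n]$. In~\eqref{eq:heavy}, the bound $\dim\pi_i(Z_x)\le\dim Z_x$ shows that
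$Z_x=0$ for $x\ge C\eps$, where $C$ is a constant. The bound
$\dim\pi_i(Z_x)\le1+e_i$ shows that $\dim Z_x=O(\eps/x)$ for $x\le C\eps$.

Scan the heavy coordinates in order of increasing $\beta_i$, and keep those that
reduce the common kernel in $U$. The resulting set $J$ is jointly injective on
$U$, and at most $\dim Z_x$ of its members have $\beta_i>x$. Hence
\[
  \theta:=\sum_{i\in J}\beta_i\le\int_0^{C\eps}\min\{b,O(\eps/x)\}\,dx
  =O\Bigl(\frac{\ln b}{b}\Bigr).
\]
At most $\theta N$ members of $A$ disagree somewhere on $J$. On a
$k$-dimensional flat in $y_0+U$, some set of at most $k$ coordinates of $J$ is
jointly injective. Such a flat thus contains at most $2^k+\theta N$ members of
$A$. Applied to $y_0+U$ itself, this forces $d=b$.

A $k$-dimensional flat also contains at most $(2/\eps)^k$ members of $A$, by the
pruning argument of~\cite{KRSW23,Tam24}. Indeed, for $k\ge1$, at most a $\tau$
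fraction of the $\pi_i$ are constant on it. So at some other coordinate, at
least an $\eps$ fraction of its members of $A$ agree. These lie in at most two
proper subflats, and induction applies.

\smallskip\noindent\textit{Step 3: the certificate.}
Put $k_i:=\dim(K_i\cap U)$ and $x_i:=k_i/(b-1)$. Then (C2)
is~\eqref{eq:design}. Condition (C3) is immediate if $k_i\in\{0,b\}$, or if
$k_i=b-1$ and $\ell_i=2$. Otherwise $k_i\ge1$ and $\ell_i2^{k_i}\le2^{b-1}$.
The members of $A'$ that agree at $i$ lie in $\ell_i$ flats of dimension $k_i$,
so Step~2 gives
\[
  \alpha_i'\le
  \begin{cases}
    1/(1+\eta)+o(1) & \text{if }k_i\ge b-\sqrt b,\\
    O((\ln b)/b) & \text{if }\sqrt b\le k_i<b-\sqrt b,\\
    2(2/\eps)^{\sqrt b}/N'\approx0 & \text{if }1\le k_i<\sqrt b .
  \end{cases}
\]
In these three cases $x_i$ is at least $1-o(1)$, $b^{-1/2}$, and $1/b$,
respectively. So (C3) holds for large $b$. Finally, averaging (C3) gives
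$\tau+\eps\le2/N'+\E_ix_i$. Hence
$\delta(U)=(b-1)(\tau+\eps-\E_ix_i)\approx0$, which completes (C1).
\end{proof}

\begin{theorem}[Radius from the design property]\label{thm:coreradius}
There is $b_0=b_0(R,\ell,\eta)$ such that the following holds for all admissible
$(L,b)$ with $b\ge b_0$ and all $\tau\in[R_1,1)$. A code satisfying
$\Des(\tau,\lceil2\ell b\rceil,L+1)$ is $(\rho,\ell,L)$-list recoverable
whenever $0\le\rho<\rho^\star(\tau)$.
\end{theorem}

\begin{proof}
Since $\rho^\star(\tau)>0$, we have $1-\rho^\star(\tau)\ge\tau+\eps$. Also
$2\ell b>\ell/\eps$. So any $L+1$ codewords of agreement at least $1-\rho$ form
an $\eps$-list. This list has a certificate by Proposition~\ref{prop:round}
or~\ref{prop:two}, which contradicts Lemma~\ref{lem:cert}.
\end{proof}

\section{A converse for all stabilizer codes}\label{sec:converse}

Consider a stabilizer code of rate $R'\ge R$ on registers of dimension $p^m$.
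For $B\subseteq[n]$, let $\cN_B$ and $\cS_B$ consist of the elements of $\cN$ and
$\cS$ supported on $B$. Put $g(B):=\frac1m\dim_{\F_p}(\cN_B/\cS_B)$. This is the
normalized dimension of the image of $\cN_B$ in $\cN/\cS$.

\begin{lemma}[Logical operators on random sets]\label{lem:clean}
Fix $x>(1-R)/2$, and let $B$ contain each register independently with
probability $x$. Then $g(B)=\Omega(n)$ with probability $1-e^{-\Omega(n)}$. The
constants depend only on $x$ and $R$.
\end{lemma}

\begin{proof}
Adding a register to $B$ increases $g$ by an amount in $[0,2]$. We may
therefore assume $x\le1/2$. The space $\cN_B$ is the orthogonal complement of
the restriction of $\cS$ to $B$, so
$\dim\cN_B=2m|B|-\dim\cS+\dim\cS_{B^c}$. Adding the same identity for $B^c$
gives the cleaning identity $g(B)+g(B^c)=2R'n$ of~\cite{BT09,YC10}. Hence
disjoint sets $B,B'$ satisfy
\[
  g(B)+g(B')\ge2Rn-2(n-|B|-|B'|).
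\]
We can couple two copies of the random set so that they are disjoint. This gives
$\E g(B)\ge(R-1+2x)n$, and McDiarmid's inequality finishes the proof.
\end{proof}

\begin{theorem}[Grid converse]\label{thm:converse}
Let $\ell,a_1,\dots,a_u$ be positive integers, and let $\omega\in[0,1)$. Let $J$
be a random subset of $[u]$ such that $\prod_{j\in J}a_j\le\ell$ always and
$\Pr[j\in J]=\omega$ for each $j$. Fix an integer $N$ with
$\ell\le N\le\prod_ja_j$, and fix $\rho>0$ with
\[
  \rho>\Bigl(1-\frac\ell N\Bigr)\Bigl(1-\frac{R_1}{1-\omega}\Bigr).
\]
Then no sufficiently long stabilizer code of rate at least $R$ is
$(\rho,\ell,N-1)$-QLR. The required length does not depend on the local
dimension.
\end{theorem}

\begin{proof}
Choose $0<\alpha<\min\{1,R_1/(1-\omega)\}$ with $(1-\ell/N)(1-\alpha)<\rho$. Fix
$T\subseteq\prod_j[a_j]$ of size $N$. Independently, declare each register $i$ a
\emph{grid register} with probability $\alpha$, and give it an independent copy
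$J_i$ of $J$. Otherwise declare it a \emph{patch register}, and give it a
uniformly random $\ell$-subset $T_i\subseteq T$.

Let $B_j$ consist of the patch registers and the grid registers with
$j\in J_i$. It contains each register independently with probability
$1-\alpha(1-\omega)>(1-R)/2$. For large $n$, Lemma~\ref{lem:clean} and the law of
large numbers give an outcome with two properties:
\begin{itemize}[noitemsep]
\item $g(B_j)\ge a_1+\dots+a_u$ for every $j$;
\item for each $t\in T$, at most $\rho n$ patch registers have $t\notin T_i$.
\end{itemize}

Greedily choose $v_{j,1},\dots,v_{j,a_j}\in\cN_{B_j}$ for $j\in[u]$, so that all
these vectors are linearly independent modulo $\cS$. The $N$ labels
$y_t:=\sum_jv_{j,t_j}$, for $t\in T$, have syndrome zero and are distinct
modulo $\cS$. On a grid register, $(y_t)_i$ depends only on $(t_j)_{j\in J_i}$.
It takes at most $\ell$ values, and we let $S_i$ consist of them. On a patch
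register, put $S_i:=\{(y_t)_i:t\in T_i\}$. Every $y_t$ then disagrees on at most
$\rho n$ registers.
\end{proof}

\begin{remark}
Take $\ell=1$, $u=1$, $a_1=N=L+1$, and $J=\varnothing$. This extends the
asymptotic list-decoding converse $\rho\le\frac{L}{L+1}\frac{1-R}{2}$
of~\cite{JM26} to all stabilizer codes.
\end{remark}

\section{Folded quantum Reed--Solomon codes}\label{sec:fqrs}

For a space $W$ of words, write $W^{(i)}:=\{y\in W:y_i=0\}$.

\begin{theorem}[Guruswami--Kopparty~\cite{GK16}; see {\cite[Theorem~2.4]{BCDZ26}}]
\label{thm:gk}
Let $C$ be an $s$-folded Reed--Solomon code of dimension $k$, with the
evaluation points of Section~\ref{sec:prelim}. Every $W\le C$ of dimension
$d\le s$ satisfies $\sum_i\dim W^{(i)}\le d(k-1)/(s-d+1)$.
\end{theorem}

\begin{lemma}[FQRS design property]\label{lem:fqrs}
Let $\mu>0$ and $s\ge D(1+1/\mu)$. For every $M$, a folded Reed--Solomon code of
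rate $R_1$ and the normalizer of the rate-$R$ FQRS code both satisfy
$\Des(R_1+\mu,D,M)$.
\end{lemma}

\begin{proof}
Since $W\cap K_i(A)\subseteq W^{(i)}$, it suffices to show that
$\E_i\dim W^{(i)}\le(R_1+\mu)\dim W$ whenever $\dim W\le D$. For subspaces of
$C_1$ this follows from Theorem~\ref{thm:gk}, as $R_1s/(s-D+1)\le R_1+\mu$.
Nonzero coordinate multipliers preserve these dimensions, so it also holds in
$C_2$.

For $W\le C_1\oplus C_2$, let $W_X$ be its projection to $C_1$, and put
$W_Z:=W\cap(0\oplus C_2)$. Then $\dim W=\dim W_X+\dim W_Z$ and
$\dim W^{(i)}\le\dim W_X^{(i)}+\dim W_Z^{(i)}$, which gives the claim. This last
step is the analogue for dimensions of the pairing lemma of~\cite{JM26}.
\end{proof}

\begin{corollary}[The Chen--Zhang conjecture above rate $1/2$, for large $b$]
\label{cor:cz}
Fix $R_{\rm c}\in(1/2,1)$ and $\ell\ge2$. Let $L+1=\ell^b$ for an integer $b$
that is large in terms of $R_{\rm c}$ and $\ell$, and let
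$0\le\rho<\rho^\star(R_{\rm c})$. Then folded Reed--Solomon codes of rate
$R_{\rm c}$ with sufficiently large folding are $(\rho,\ell,L)$-list
recoverable.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:fqrs} and Theorem~\ref{thm:coreradius} with
$R:=2R_{\rm c}-1$ and a small $\mu$.
\end{proof}

\section{Random CSS}\label{sec:random}

We use a union bound over collision patterns, as in~\cite{LMS25,JM26}.

\begin{lemma}[Random-CSS design property]\label{lem:random}
Let $\mu>0$ and $q\ge M^{4D/\mu}$. The normalizer of a balanced rate-$R$ random
CSS code satisfies $\Des(R_1+\mu,D,M)$, except with probability at most
$2q^{DM+2D^2-\mu n/2}$.
\end{lemma}

\begin{proof}
Put $\tau:=R_1+\mu$, and suppose that $A$ and $W$ violate the property. Write
$K_i:=K_i(A)$ and $Z:=W\cap(0\oplus C_2)$. Consider the two systems
\[
  (E,E_i)=(Z,\ Z\cap K_i)\qquad\text{and}\qquad
  (E,E_i)=\bigl(W/Z,\ ((W\cap K_i)+Z)/Z\bigr).
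\]
Their dimensions add up to those of $W$ and $W\cap K_i$. So one of them has
$\sum_i\dim E_i>\tau ne$, where $e:=\dim E\ge1$. Projection to $C_2$, or
respectively to $C_1$, is an injective linear map on $E$ whose $i$-th coordinate
vanishes on $E_i$.

Identify $\spn A$ with a subspace of $\F_q^D$. There are then at most $q^{DM}$
choices of $A$ and $q^{2D^2}$ choices of $(W,Z)$. Each $K_i$ is spanned by at
most $D$ differences, so it has at most $M^{2D}$ choices. Fix these data and one
of the two systems, with $\sum_i\dim E_i>\tau ne$. Fewer than $q^{(1-\tau)ne}$
linear maps $E\to\F_q^n$ satisfy the vanishing conditions. An injective one has
its image in the relevant component code with probability at most
$q^{-(1-R_1)ne}$. The failure probability is thus at most
$2q^{DM+2D^2}M^{2Dn}q^{-\mu n}$, and $M^{2D}\le q^{\mu/2}$.
\end{proof}

\section{Matching bounds}\label{sec:match}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
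Take $b_0$ from Theorem~\ref{thm:coreradius}, enlarged so that
$\rho^\star(R_1)>0$. For (a), choose $\mu>0$ with $\rho<\rho^\star(R_1+\mu)$.
Apply that theorem and Lemmas~\ref{lem:fqrs} and~\ref{lem:random}, with
$D=\lceil2\ell b\rceil$ and $M=L+1$.

For (b), use Theorem~\ref{thm:converse} with $N=L+1$ and $\omega=1/b$. If
$L+1=\ell^b$, write $\ell=a^v$ and $L+1=a^u$. Take all $a_j=a$, and let $J$ be a
uniform $v$-subset of $[u]$. In the other admissible case, take $u=b$, all
$a_j=2$, and a uniform singleton $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For (a), put $\mu:=e^{-1/\gamma}$, $\tau:=R_1+\mu$, and $\eps:=\gamma-\mu$. Then
$\tau/\eps=R_1/\gamma+O(\mu/\gamma^2)$. Apply Theorem~\ref{thm:coresize} and
Lemmas~\ref{lem:fqrs} and~\ref{lem:random}, with $D=\lceil2\ell/\eps\rceil$ and
$M=\lceil3N_\eps\rceil$. Decreasing $c$ absorbs the change in the exponent.

For (b), put $b_\gamma:=1+R_1/\gamma$, which we may assume is at least $4$. If
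$1<b\le b_\gamma$, then $1-\frac{b}{b-1}R_1\le\rho$. Since $\rho>0$, any instance
of Theorem~\ref{thm:converse} with $\omega=1/b$ and $\prod_ja_j\ge\ell$ gives
$L\ge\prod_ja_j$. The first bound follows by taking
$u=b=\lfloor b_\gamma\rfloor$, all $a_j=\ell$, and a uniform singleton $J$.

For the second, put $k:=\lceil(\ln\ell)^{2/3}\rceil$, and round $b_\gamma$ down
to a multiple $b$ of $1/(k(k+1))$. By the Chinese remainder theorem, we can write
$b=u_0/v_0+u_1/v_1+u_2/v_2$, where $(v_0,v_1,v_2)=(1,k,k+1)$ and the $u_t$ are
integers with $u_0\ge1$, $k\le u_1<2k$, and $k+1\le u_2<2k+2$. For $t=0,1,2$,
take a group of $u_t$ indices with $a_j=\lfloor\ell^{1/v_t}\rfloor$. With
probability $u_t/(v_tb)$, let $J$ be a uniform $v_t$-subset of group $t$. Each
index then lies in $J$ with probability $1/b$, and
\[
  L\ge\prod_ja_j\ge\ell^{-1/k^2}\bigl(1-\ell^{-1/(k+1)}\bigr)^{4k}\,\ell^{b_\gamma}
  =(1-o_\ell(1))\,\ell^{1+R_1/\gamma}.\qedhere
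\]
\end{proof}

\begin{remark}[Folding and field size]
Taking $\mu=\gamma^3$ instead gives average-radius list size
$(1+O_{R,\ell}(\gamma))\,\ell^{1+R_1/\gamma}$. For this it suffices to take
folding $s=O(\ell/\gamma^4)$, or a field with $\ln q=O(\ell\ln\ell/\gamma^5)$.
\end{remark}

\section*{AI Disclosure}
This paper was written by an AI system. Its proofs have not been checked by a
human referee.

\end{document}
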